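# On the Number of Unreliable Coordinate Blocks That Smooth Quasi-Convex Optimization Can Tolerate

Claude

*Autonomous unpublished manuscript*

***Abstract*— Block coordinate methods can find stationary points when the partial gradient of each block is arbitrarily corrupted with probability below $1/2$. We determine how far this condition can be relaxed for quasi-convex functions with Lipschitz gradient. A method sees only partial gradients, which are exact when uncorrupted, and must output a list that contains an $\epsilon$-stationary point. For fixed corruption probabilities, we prove that the number of queries and the size of the list can be polynomial in $1/\epsilon$, uniformly in the block dimensions, if and only if every probability is below $2/3$ and at most two of them are $1/2$ or more. Two mostly corrupted blocks can therefore be tolerated, while three cannot. Outside this region, for blocks of polynomially large dimension, the list must have size $2^{\Omega(\epsilon^{-c})}$ for an absolute constant $c>0$, however many queries are made. The degree of our polynomial bound is large, and we do not optimize it.**

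## I. INTRODUCTION

When the variables of an optimization problem are divided among machines, different parts of the gradient travel over different links, and some links are less trustworthy than others. Turan, Uribe, Wai and Alizadeh [1] model this by letting an adversary replace the partial gradient of block $i$ with probability $p_i$. They show that if every $p_i<1/2$, a normalized random block coordinate method visits an $\epsilon$-stationary point of a smooth function within $\mathcal O(\epsilon^{-2})$ iterations.

The value $1/2$ looks like a natural barrier, because at that level the adversary can imitate a second cost function. But imitation only prevents a method from recognizing which of its iterates is good. It does not obviously prevent the method from visiting a good one. A method can follow every plausible gradient, and the question is whether the exponentially many resulting branches can be pruned.

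In this paper, we answer this question for smooth quasi-convex functions, the classical setting for normalized gradient methods [4], [5]. Call a block *unreliable* if $p_i\ge1/2$. Let $K=L\Delta/\epsilon^2$, where $L$ is the Lipschitz constant of the gradient and $\Delta$ bounds the initial optimality gap. Our contributions are the following:

- If all $p_i<2/3$ and at most two blocks are unreliable, we give a method that visits $K^{\mathcal O(1)}$ points, one of which is $\epsilon$-stationary with high probability. The bound is independent of the dimension, and no function values are used.
- If three blocks are unreliable, or one block has $p_i\ge2/3$, and these blocks have dimension at least $K^c$, we construct $2^{\lfloor K^c\rfloor}$ functions that no method can tell apart. No point is $\epsilon$-stationary for two of them. Each is quasi-convex and has a unique stationary point.
- The two cases cover all vectors $(p_1,\dots,p_q)$, so they give the exact region in which the dimension-free complexity is polynomial.

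**Related work:** The closest results concern (1) randomly corrupted gradients and (2) optimization when most of the feedback is false. We also rely on (3) several known techniques.

1) *Randomly corrupted gradients:* The guarantee of [1] needs no quasi-convexity and controls the average gradient norm over the iterates, but it requires all $p_i<1/2$. The normalized subgradient method of [2] has a threshold of at most $1/2$, determined by an acute angle condition.

2) *A majority of false answers:* Trust-region and line-search methods tolerate corruption probabilities above $1/2$ when exact or estimated function values can validate their steps [6], [7]. List-decodable learning [8] also handles a corrupted majority, given access to the individual sample functions. Closest to our goal is [9], which outputs a list containing a stationary point from noisy gradients alone. That paper points out the exponential branching described above, and avoids it because its noise is additive and has the same distribution at every query point. Our adversary may adapt to the query. A discrete relative of our problem is binary search in graphs with several targets [10]. We are not aware of earlier work in which the complexity changes with the number of unreliable blocks as it does here.

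3) *Techniques:* One subroutine uses Nesterov's analysis of the normalized gradient method [4]. Lemma 4 is a discrete form of the fact that a simply connected space has a tree as its Reeb graph, and we prove it by dismantling, as in [13]. Our hard functions use nested convex bodies, as in [11], and are $r$-convex in the sense of [14]. A one-dimensional convex family with only three possible derivatives at each point appears in a sampling lower bound [12]. We need exponentially many functions with that property, and we must also distribute them over three blocks.

**Paper Organization:** Section II describes the model. Section III gives the method and its guarantee. Section IV gives the lower bound and the resulting characterization. The Appendix proves the two main lemmas.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $[q]=\{1,\dots,q\}$, and $t_+=\max\{t,0\}$. We write $\hat g=g/\|g\|$, with $\hat 0=0$. Constants in $\mathcal O(\cdot)$ are absolute unless stated otherwise.

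## II. PROBLEM SETUP

We consider the problem $\min_{x\in\mathbb R^d}f(x)$, starting from the origin. The coordinates are partitioned into $q$ blocks of dimensions $d_1,\dots,d_q$, and $\nabla_if$ is the partial gradient for block $i$.

**Assumption 1.** *The function $f$ is differentiable and quasi-convex (its sublevel sets are convex), $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

Such a function satisfies the blockwise Lipschitz condition of [1] with $L_i=L$, so our lower bound also applies to the class studied there. Conversely, for convex $f$ the blockwise condition makes $\nabla f$ Lipschitz with constant $\sum_iL_i$ [3]. We will use the standard implication

$$\langle\nabla f(x),y-x\rangle>0\ \Longrightarrow\ f(y)>f(x). \tag{1}$$

We adopt the feedback model of [1]. A query is a pair $(x,i)$, and its answer is

$$\begin{cases}\nabla_if(x)&\text{with probability }1-p_i,\\ \text{an arbitrary vector}&\text{with probability }p_i.\end{cases} \tag{2}$$

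Whether a query is corrupted is independent of the past. The adversary knows $f$ and the history, and may randomize.

A *method* chooses queries adaptively, possibly at random, and knows $L$, $\Delta$, $\epsilon$ and the $p_i$. It outputs a finite list of points. It *succeeds* if some $x$ in the list is $\epsilon$-stationary, meaning $\|\nabla f(x)\|\le\epsilon$. A list is necessary as soon as one block is unreliable, since the adversary can then make two quadratics with distant minimizers indistinguishable. Throughout, $K=L\Delta/\epsilon^2\ge2$.

## III. ROBUSTNESS WITH TWO UNRELIABLE BLOCKS

In this section we assume that

$$\max_{i\in[q]}p_i<2/3\quad\text{and}\quad\#\{i:p_i\ge1/2\}\le2. \tag{3}$$

Let $\sigma>0$ be the smallest of the margins $2/3-p_i$ for unreliable blocks and $1/2-p_i$ for the other blocks.

To *visit* a point $x$, we query every block $m$ times at $x$. For an unreliable block we keep the answers that occur more than $m/3$ times. For any other block we keep the answer that occurs more than $m/2$ times. Divide the blocks into two groups, possibly empty, each containing at most one unreliable block. A visit then gives lists $\Lambda_1(x)$ and $\Lambda_2(x)$, each holding at most two candidates for its group's part of $\nabla f(x)$. Put $\Lambda(x)=\Lambda_1(x)\times\Lambda_2(x)$. The visit is *correct* if $\nabla f(x)\in\Lambda(x)$. By Hoeffding's inequality, it is incorrect with conditional probability at most $qe^{-2m\sigma^2}$.

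After replacing $f$ by $(L/\epsilon^2)f(\epsilon x/L)$, we may take $L=\epsilon=1$ and $\Delta=K$. Set

$$R=\lfloor8K\rfloor+1,\qquad D=2R,\qquad\theta=\frac1{300D^2},\qquad\delta=\frac1{32}.$$

Let $\mathcal B$ be the ball of radius $R/2$ about the origin. Since $\|\nabla f(0)\|\le\sqrt{2K}$, the function $f$ is $D$-Lipschitz on the concentric ball of radius $R$. A visited point is *certain* if both of its lists have diameter at most $2\theta$.

Algorithm 1 keeps a set of candidates, one of which is making progress. A certain point lets it advance one candidate without branching. When no certain point is found, a procedure PRUNE replaces all remaining candidates by a set whose size does not depend on how many there were. Only then does the method branch.

---

**Algorithm 1** Normalized Descent with Pruning

**Input:** $S_0=\{0\}$

1. **for** $t=0$ to $R-1$ **do**
2. &emsp;Set $S=S_t$ and $S_{t+1}=\emptyset$.
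3. &emsp;**while** $S\ne\emptyset$ **do** call PRUNE$(S)$.
4. &emsp;&emsp;If it returns a certain point $x\in\operatorname{conv}S$, pick $g\in\Lambda(x)$ and $y\in S$ with $\langle g,x-y\rangle\le0$. Remove $y$ from $S$ and add $x-\hat g/2$ to $S_{t+1}$.
5. &emsp;&emsp;If it returns a set $S'$, add $x-\hat g/2$ to $S_{t+1}$ for all $x\in S'$ and $g\in\Lambda(x)$. Set $S=\emptyset$.
6. **Output** all visited points.

---

The point $y$ in line 4 exists because $x$ is a convex combination of points of $S$. The analysis uses two lemmas.

**Lemma 1.** *Suppose that Assumption 1 holds with $L=1$ and $\Delta=K$. Let $x,y\in\mathcal B$, $\|\nabla f(x)\|>1$ and $\|g-\nabla f(x)\|\le4\theta$. Then:*

1) *$f(x-\hat g/2)\le f(x)-1/4$.*

2) *If $\langle\hat g,x-y\rangle\le\theta D$, then $f(x)\le f(y)+\delta$.*

*Proof:* We have $\langle\nabla f(x),\hat g\rangle\ge\|g\|-4\theta\ge1-8\theta$. Smoothness gives a decrease of at least $(1-8\theta)/2-1/8\ge1/4$.

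For the second claim, let $u=\nabla f(x)/\|\nabla f(x)\|$. Then $\|u-\hat g\|\le8\theta$, so $\langle u,x-y\rangle\le9\theta D$. By (1), $f(x)<f(y+tu)$ for every $t>9\theta D$. Letting $t\downarrow9\theta D$ gives $f(x)\le f(y)+9\theta D^2\le f(y)+\delta$. ∎

**Lemma 2 (Pruning).** *Suppose that Assumption 1 holds with $L=1$ and $\Delta=K$. There is a procedure PRUNE with the following properties for every finite nonempty $S\subset\mathcal B$, provided that its visits are correct.*

1) *It visits $(|S|D)^{\mathcal O(1)}$ points, all in $\operatorname{conv}S$. It may shorten their lists, but only by deleting false entries.*

2) *It returns either a certain point or a set $S'$ of $\mathcal O(D^7)$ visited points.*

3) *If it returns $S'$ and $\|\nabla f\|>1$ at all visited points, then $\min_{S'}f\le\min_Sf+4\delta$.*

The proof is in Appendix A. We can now state the guarantee.

**Theorem 1.** *Suppose that Assumption 1 and condition (3) hold, and let $\zeta\in(0,1)$. There is an absolute constant $C$ such that Algorithm 1, with $m=\lceil\log(qK^C/\zeta)/(2\sigma^2)\rceil$, outputs at most $K^C$ points, makes at most $qmK^C$ queries, and succeeds with probability at least $1-\zeta$.*

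*Proof:* First suppose that all visits are correct. By induction, $S_t$ lies in the ball of radius $t/2$, so all calls to PRUNE are made inside $\mathcal B$. Line 4 replaces one point by one point, and line 5 is executed at most once per round. Hence

$$|S_{t+1}|\le|S_t|+\mathcal O(D^7),$$

and $|S_t|=\mathcal O(D^8)$ throughout. Round $t$ makes at most $|S_t|$ calls, so the total number of visits is at most $K^C$ for an absolute $C$.

Assume in addition that $\|\nabla f\|>1$ at every visited point. Let $y$ minimize $f$ over $S_t$. If $y$ is removed in line 4, then $\|g-\nabla f(x)\|\le4\theta$, and Lemma 1 gives

$$f(x-\hat g/2)\le f(y)+\delta-1/4.$$

Otherwise $y$ is still in $S$ when line 5 is executed. By Lemma 2, some $x\in S'$ has $f(x)\le f(y)+4\delta$, and one of the steps from $x$ uses the true gradient. In both cases,

$$\min_{S_{t+1}}f\le\min_{S_t}f-1/8.$$

After $R>8K$ rounds this contradicts $f(0)-\inf f\le K$. So some visited point is stationary to the required accuracy.

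Finally, we halt the method if it would exceed $K^C$ visits or if an instruction is undefined. Either event requires an incorrect visit, which occurs with probability at most $K^Cqe^{-2m\sigma^2}\le\zeta$. ∎

The reason for the number two is visible in the proof of Lemma 2. By continuity, the choice between two candidate partial gradients can change only where they nearly coincide. Such places form *walls*, which cut the queried set into *cells* arranged in a tree. Three competing hypotheses that meet at a cell must be separated by three walls, each of which splits a different hypothesis from the other two. Two binary choices provide only two such splits. The surviving hypotheses therefore lie along a path, and there are only polynomially many of them.

## IV. LIMITS OF ROBUSTNESS

A third unreliable block supplies the missing split, and so does a third candidate within one block. The next lemma shows that either one allows a full binary tree of hypotheses.

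**Lemma 3 (Hard family).** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$ and $r\in\{1,3\}$, and mark $r$ blocks of dimension at least $n$. There are $L_0,\Delta_0,\epsilon_0>0$ with $L_0\Delta_0/\epsilon_0^2\le n^{C_0}$, and functions $f_w$ indexed by $w\in\{\pm1\}^n$, such that:*

1) *Each $f_w$ satisfies Assumption 1 with constants $L_0$ and $\Delta_0$, and has a unique stationary point.*

2) *No point is $\epsilon_0$-stationary for two of the functions.*

3) *For every $x$, the set $\{\nabla_if_w(x):w\in\{\pm1\}^n\}$ has one element if block $i$ is unmarked. For a marked block, it has at most three elements if $r=1$ and at most two if $r=3$.*

The proof is in Appendix B. Let $c=1/C_0$.

**Theorem 2.** *Let $n$ be an integer with $2\le n\le K^c$. Suppose that either*

1) *three blocks have $p_i\ge1/2$ and $d_i\ge n$, or*

2) *one block has $p_i\ge2/3$ and $d_i\ge n$.*

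*Consider any method that outputs at most $M$ points, with no limit on its number of queries. There are a function satisfying Assumption 1 and an adversary for which the method succeeds with probability at most $M2^{-n}$.*

*Proof:* Mark the blocks in the hypothesis and take the family of Lemma 3. Replace each $f_w$ by

$$x\mapsto\frac{\epsilon^2L_0}{\epsilon_0^2L}\,f_w\Big(\frac{\epsilon_0L}{\epsilon L_0}\,x\Big).$$

The new functions have $L$-Lipschitz gradients and initial gap at most $\epsilon^2n^{C_0}/L\le\Delta$. Their sets of $\epsilon$-stationary points are disjoint, and property 3) is preserved.

For a query $(x,i)$, let $k$ be the size of the set $\{\nabla_if_w(x)\}_w$. In both cases $1/k\ge1-p_i$. When the query is corrupted, the adversary returns each false element of this set with probability $1/(kp_i)$. It returns the true element with the remaining probability, $(1/k-1+p_i)/p_i\ge0$. The answer in (2) is then uniform on the set, whatever $w$ is.

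The distribution of the output is therefore independent of $w$. A list of $M$ points succeeds for at most $M$ values of $w$, and averaging over $w$ proves the claim. ∎

**Corollary 1.** *Fix $q$ and $(p_1,\dots,p_q)\in[0,1)^q$. Let $\mathcal N(K)$ be the least number such that, for all block dimensions, some method succeeds under Assumption 1 with probability at least $0.9$, using at most $\mathcal N(K)$ queries and output points. As $K\to\infty$,*

$$\mathcal N(K)\le K^{\mathcal O(1)}\ \text{ if (3) holds},\qquad\mathcal N(K)=\exp\big(K^{\Theta(1)}\big)\ \text{ otherwise}.$$

*Proof:* Theorems 1 and 2 give everything except the exponential upper bound. For that bound, keep at each visit all answers of block $i$ with frequency at least $(1-p_i)/2$. Take a normalized step for every combination of them, for $R$ rounds. This visits $e^{\mathcal O(K)}$ points, with a constant depending on $q$ and the $p_i$. By Hoeffding's inequality, $\mathcal O(K)$ repetitions make all visits correct with probability $0.9$. Lemma 1 then applies along the branch of true gradients. ∎

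## V. CONCLUSIONS

We characterized the corruption probabilities under which a list containing an approximate stationary point of a smooth quasi-convex function can be found at polynomial, dimension-free cost. The condition that all probabilities be below $1/2$ can be dropped for two blocks, whose probabilities may rise to anything below $2/3$. It cannot be dropped for a third block, and the value $2/3$ cannot be reached.

Our method establishes polynomial query complexity and is not meant to be practical. It uses the exactness of uncorrupted answers, and it guarantees only that some visited point is good. Our lower bound does not cover convex functions. The optimal exponents in both regimes are left for future work.

## APPENDIX

### A. Proof of Lemma 2

Fix $o\in S$, and set

$$h=\theta/4,\qquad N=\lceil D/h\rceil,\qquad T=\lceil\theta^{-2}\rceil,\qquad\tau=h^2/D^2.$$

All visits are assumed correct. The hypothesis $\|\nabla f\|>1$ is used only where we invoke Lemma 1, so the size bounds do not depend on it.

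**1) The graph.** Two distinct points are *adjacent* if their distance is at most $h$. For $x,y\in\operatorname{conv}S$, the *grid* $[x,y]$ consists of $N+1$ equally spaced points from $x$ to $y$. Consecutive grid points are equal or adjacent.

Put $x^-=o+(1-\tau)(x-o)$ if $\|x-o\|>h$, and $x^-=o$ otherwise. A finite nonempty set $Q\subset\operatorname{conv}S$ is *closed* if $x\in Q$ implies $x^-\in Q$. Taking the closure of a set multiplies its size by at most $D^{\mathcal O(1)}$.

**Lemma 4.** *Color a closed set $Q$ with $-1,0,1$ so that adjacent colors differ by at most one. Take the connected monochromatic components as nodes, and join two nodes if they contain adjacent points. The resulting graph is a tree.*

*Proof:* We use induction on $|Q|$, the case $Q=\{o\}$ being trivial. Let $x\in Q$ be farthest from $o$. Then $Q\setminus\{x\}$ is closed.

We claim that every $z\in Q$ with $\|z-x\|\le h$ has $\|z-x^-\|\le h$. This is clear if $\|x-o\|\le h$. Otherwise, taking $o$ as the origin and using $\|z\|\le\|x\|\le D$,

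$$\|z-x^-\|^2=(1-\tau)\|z-x\|^2+\tau\|z\|^2-\tau(1-\tau)\|x\|^2\le(1-\tau)h^2+\tau^2D^2=h^2.$$

Let $A$ be the node of $x^-$ in the tree of $Q\setminus\{x\}$. If $x$ has the color of $x^-$, it joins $A$, and by the claim nothing else changes. Otherwise every neighbor of $x$ has the color of $x$ or that of $x^-$. Those of the second kind lie in $A$, and those of the first kind lie in nodes adjacent to $A$. Adding $x$ therefore either attaches a leaf to $A$ or merges some neighbors of $A$ into one node. Both operations preserve a tree. ∎

**2) Cells, walls and labels.** PRUNE maintains a growing closed set $Q$. After each enlargement it performs a *refresh*, which has three steps.

- Visit the new points of $Q$. For each adjacent pair in $Q$, also visit the points that divide its segment into $|Q|$ equal parts. These auxiliary points are not added to $Q$.
- For $b=1,2$, repeatedly delete from $\Lambda_b(x)$ any vector whose distance from $\Lambda_b(x')$ exceeds $\|x-x'\|$. Here $x$ and $x'$ range over the points visited in this call.
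- If $Q$ contains a certain point, stop PRUNE and return that point.

True entries are never deleted, because $\nabla f$ is $1$-Lipschitz. After the deletions, the Hausdorff distance between $\Lambda_b(x)$ and $\Lambda_b(x')$ is at most $\|x-x'\|$. In particular, $\alpha_b(x)=\operatorname{diam}\Lambda_b(x)$ is $2$-Lipschitz on the visited points.

Suppose that the refresh finds no certain point. Call group $b$ *wide* at $x$ if $\alpha_b(x)>\theta$. Give $x\in Q$ color $0$ if both groups are wide, color $-1$ if only group 1 is wide, and color $1$ if only group 2 is wide. These cases are exhaustive. Colors $-1$ and $1$ are never adjacent, since $\theta+2h\le2\theta$ would make both points certain. Lemma 4 thus gives a tree. Its nodes of color $0$ are *cells*, and its other nodes are *walls*. Every edge joins a cell to a wall.

If group $b$ is wide at two adjacent points, each entry of one list is within $h$ of exactly one entry of the other. This matches true entry to true entry, and hence false to false. On each connected component of $\{x\in Q:\alpha_b(x)>\theta\}$, the matchings therefore arrange the entries into two families, one of which consists of the true entries. The choice of a family is a binary variable, which we call the *label* of the component. A cell has two labels, one for each group. A wall has one label, which it shares with every adjacent cell.

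Where a group is not wide, fix one entry of its list. A choice of all labels then defines a *selection* $g:Q\to\mathbb R^d$. Two selections with the same labels at a node agree on that node. The selection $g^\star$ with the true labels satisfies $\|g^\star-\nabla f\|\le\theta$ on $Q$, and $g^\star=\nabla f$ on cells.

**3) Few nodes matter.** PRUNE starts with $Q=Q_0$, the closure of the union of all grids $[y,y']$ with $y,y'\in S$, and refreshes. Root the tree at the node of $o$. The grid $[o,y]$ shows that the node of each $y\in S$ has depth at most $N$.

Take $y\in S$ and a selection $g$. On each grid $[y,y']$ with $y'\in S$, take all points from $y$ up to the last point $x$ that satisfies $\langle g(x),x-y\rangle\le0$. Let $V(y,g)$ be the union of these initial parts. The nodes that meet $V(y,g)$ form a subtree containing the node of $y$. We call its node of least depth the *top node* of $(y,g)$.

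**Lemma 5.** *As $y$ ranges over $S$ and $g$ over all selections, at most $8(N+1)$ distinct top nodes occur.*

*Proof:* It suffices to show that at most eight occur at each depth $\ell\le N$. Let $u_1,u_2,\dots$ be the distinct top nodes of depth $\ell$, and suppose that there are at least two. Let $u_j$ arise from $(y_j,g_j)$. The set $V(y_j,g_j)$ meets only $u_j$ and its descendants. Let $\mathcal T$ be the smallest subtree containing all the $u_j$. Its leaves are the $u_j$, and its other nodes, called inner, have depth less than $\ell$.

Suppose that an inner node $u$ lies between $u_j$ and $u_k$. The grid $[y_j,y_k]$ then contains a point $x\in u$, and $x\notin V(y_j,g_j)\cup V(y_k,g_k)$. Hence

$$\langle g_j(x),x-y_j\rangle>0,\qquad\langle g_k(x),x-y_k\rangle>0.$$

The vectors $x-y_j$ and $x-y_k$ point in opposite directions, so $g_j(x)\ne g_k(x)$. Thus $g_j$ and $g_k$ differ in some label of $u$. It follows that inner walls have degree at most two in $\mathcal T$, and inner cells have degree at most four.

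Suppose that an inner cell has three inner neighbors $W_1,W_2,W_3$. These are walls. Renumber so that $u_j$ lies beyond $W_j$ and so that $W_1$ and $W_2$ have the same color. Then $W_1$ and $W_2$ carry the same label, which they share with the cell. The wall $W_1$ separates $u_1$ from $u_2$ and from $u_3$, and $W_2$ separates $u_2$ from $u_3$. So this one binary label takes three different values in $g_1,g_2,g_3$, which is impossible.

The inner nodes therefore form a path. A path in a rooted tree has at most two nodes of depth $\ell-1$. Every $u_j$ is a child of one of them, and each has degree at most four. ∎

The top nodes can be computed from the lists without further queries. If $y$ minimizes $f$ over $S$, then Lemma 1 and quasi-convexity give $f\le f(y)+\delta$ on all of $V(y,g^\star)$. Hence

$$\text{some top node contains a point }x\text{ with }f(x)\le\min_Sf+\delta. \tag{4}$$

It remains to replace each top node by a few points.

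**4) Representing a cell.** Let $A$ be a cell of the current tree. For each of the four values of its labels, we estimate $f$ on $A$, up to an additive constant, by Riemann sums along a spanning tree of $A$. At an auxiliary point $z$ on an edge from $x$, we use the entry of $\Lambda_b(z)$ nearest to the selected entry at $x$. Let $\operatorname{Rep}(A)$ contain one minimizer of each of the four estimates.

With the true labels, these sums use exact gradients. Indeed, the two entries of $\Lambda_b(x)$ are more than $4h$ apart, and each is within $h$ of an entry of $\Lambda_b(z)$. So exactly one entry of $\Lambda_b(z)$ is within $h$ of the true entry at $x$, and it must be the true entry at $z$.

The error is at most $h^2/|Q|$ per edge, and hence at most $h^2$ along any simple path. Therefore

$$\min_{\operatorname{Rep}(A)}f\le\min_Af+2h^2\le\min_Af+\delta. \tag{5}$$

**5) Representing a wall.** On a wall the gradient is known only to within $\theta$, and integration along a long wall could accumulate a large error. We instead use Algorithm 2.

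Let $W$ be a wall of $Q_0$. Later refreshes only shorten lists. So, unless a certain point is found, the points of $W$ keep their color and both entries of their wide list. They remain inside a single wall, and a value of the label of $W$ extends uniquely to that wall.

---

**Algorithm 2** Wall Search

**Input:** a wall $W$ of $Q_0$, a value of its label, $a_1=o$ and $\gamma=D/\sqrt T$

1. **for** $j=1$ to $T$ **do**
2. &emsp;Add the grids $[x,a_j]$ for all $x\in W$ to $Q$, take the closure, and refresh. Let $W_j$ be the wall containing $W$, and let $g$ be the selection on $W_j$ given by the label.
3. &emsp;If $\langle g(x),x-a_j\rangle>0$ for all $x\in W_j$, then $a_j\notin W_j$. **Return** $\operatorname{Rep}(A)$, where $A$ is the cell following $W_j$ on the tree path to the node of $a_j$.
4. &emsp;Otherwise choose $x_j\in W_j$ with $\langle g(x_j),x_j-a_j\rangle\le0$, and put $g_j=g(x_j)$. Let $a_{j+1}$ be the projection of $a_j-\gamma\hat g_j$ onto $\operatorname{conv}S$.
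5. **Return** $\{x_1,\dots,x_T\}$.

---

We claim that, with the true label, the returned set contains a point of value at most

$$\max\Big\{\min_Wf+3\delta,\ \min_Sf+\delta\Big\}. \tag{6}$$

Suppose that the search returns in line 3, and let $x$ minimize $f$ over $W$. Let $x'$ be the last point of the grid $[x,a_j]$ that lies in $W_j$, and let $x''$ be the next point. The rest of the grid avoids $W_j$, so $x''\in A$. The vector $x'-x$ is a nonpositive multiple of $x'-a_j$, so $\langle g(x'),x'-x\rangle\le0$. Lemma 1 gives

$$f(x'')\le f(x')+Dh\le f(x)+2\delta,$$

and (5) adds at most $\delta$.

Suppose that the search returns in line 5, and let $y$ minimize $f$ over $S$. Summing the inequalities

$$\|a_{j+1}-y\|^2\le\|a_j-y\|^2-2\gamma\langle\hat g_j,a_j-y\rangle+\gamma^2$$

gives an index $j$ with $\langle\hat g_j,a_j-y\rangle\le D/\sqrt T\le\theta D$. By the choice of $x_j$, we also have $\langle\hat g_j,x_j-y\rangle\le\theta D$. Lemma 1 gives $f(x_j)\le f(y)+\delta$. This proves (6).

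**6) The procedure.** PRUNE refreshes $Q_0$, finds its top nodes, and computes $\operatorname{Rep}(A)$ for each top cell. It then runs Algorithm 2 for each top wall and both values of its label. Unless a refresh returns a certain point, PRUNE returns the union $S'$ of all these sets.

By Lemma 5, $|S'|\le16(N+1)T=\mathcal O(D^7)$. Equations (4), (5) and (6) give $\min_{S'}f\le\min_Sf+4\delta$.

Finally, $|Q_0|\le|S|^2D^{\mathcal O(1)}$, and there are at most $16(N+1)T$ later refreshes. Each adds at most $|Q_0|D^{\mathcal O(1)}$ points to $Q$ and makes $\mathcal O(|Q|^3)$ visits, all in $\operatorname{conv}S$. The total number of visits is $(|S|D)^{\mathcal O(1)}$. ∎

### B. Proof of Lemma 3

We first construct functions $F_w$ on $\mathbb R^n$ that have only three gradients at each point. We then split each into three parts with two gradients each, and place the parts in different blocks. Call a function on $\mathbb R^n$ *tame* if it is $C^2$ and its gradient, its Hessian and the Lipschitz constant of its Hessian are bounded by $n^{\mathcal O(1)}$.

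**1) A smooth maximum.** Let $\omega(t)=t_+$ for $|t|\ge1$, and let $\omega'(t)=(2+3t-t^3)/4$ on $[-1,1]$. The function $\omega$ is convex, $\omega''$ is Lipschitz, and $t_+\le\omega(t)\le t_++1$. On $[-1,0]$ we have $\omega'\le1/2$, and so

$$(\omega')^2\le\omega'(1-\omega')=\frac{(1-t^2)^2(4-t^2)}{16}\le\frac{1-t^2}4=\frac{\omega''}3.$$

Hence

$$\omega''\ge3(\omega')^2\ \text{ on }(-\infty,0],\qquad\omega'\ge1/2\ \text{ on }[0,\infty). \tag{7}$$

Define $\operatorname{smax}(a,b)=a+\omega(b-a)$. It lies between $\max\{a,b\}$ and $\max\{a,b\}+1$, and it equals the maximum when $|a-b|\ge1$. The Hessian of the smax of two functions dominates a convex combination of their Hessians.

**2) Nested bodies.** Consider the binary tree of strings $v\in\{\pm1\}^j$, $0\le j\le n$. Write $|v|=j$, let $v\pm$ be the children of $v$, and let $w|j$ be the prefix of $w$ of length $j$. Set

$$s=\frac1{12n},\qquad\Gamma=\frac{5n}{s^3},\qquad B=20n\Gamma,\qquad\nu(x)=\frac{\|x\|^2}{4n},$$

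$$a_v(x)=2+\nu(x)-4(n-|v|)+\Gamma\Big[\sum_{i=1}^n(|x_i|-1)_+^3+\sum_{i\le|v|}(1-v_ix_i)_+^3\Big].$$

Let $\Omega_v=\{a_v<3\}$. On $\Omega_v$ the bracket is less than $s^3$, so

$$|x_i|<1+s\ \text{ for all }i,\qquad v_ix_i>1-s\ \text{ for }i\le|v|. \tag{8}$$

Thus siblings have disjoint sets $\Omega_v$. Also $a_{v\pm}\ge a_v+4$, so $a_v<-1$ on $\Omega_{v\pm}$. For a leaf $w$, we have $a_w\ge2$ everywhere.

Next define $\psi_0(t)=4(t-1+2s)$ and

$$\psi(t)=4s\Big[\omega\Big(\frac{t-1+2s}s\Big)+\omega\Big(\frac{-t-1+2s}s\Big)\Big],\qquad U(x)=2+\nu(x)+\sum_{i=1}^n\psi(x_i).$$

The function $\psi$ is even, convex and nonnegative. It satisfies $\psi\ge\psi_0$, with equality on $[1-s,\infty)$, and $\psi(t)\le1/n$ for $|t|\le1+s$. Hence $2\le U\le4$ on $\Omega_\emptyset$. For $|v|=j\ge1$, put

$$b_v(x)=U(x)-\psi(x_j)+\psi_0(-v_jx_j).$$

By (8), we have $b_v\le-3$ on $\Omega_v$, and $b_v=U$ on $\Omega_{v'}$, where $v'$ is the sibling of $v$. All the functions $a_v$ and $b_v$ have Hessian at least $I/(2n)$, and all are at most $B-1$ on $\Omega_\emptyset$.

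**3) The functions $F_w$.** For a leaf $w$, consider the sequence

$$(e_0,\dots,e_{2n})=(a_{w|0},\,b_{w|1},\,a_{w|1},\,\dots,\,b_{w|n},\,a_{w|n}).$$

On $\Omega_\emptyset$, define $Y_{2n}=e_{2n}$ and $Y_l=\operatorname{smax}(e_l,Y_{l+1}/B)$. By downward induction, $0<Y_l\le B$. Consequently,

$$Y_l=e_l\ \text{ where }e_l\ge2,\qquad Y_l=Y_{l+1}/B\ \text{ where }e_l\le-1. \tag{9}$$

Let $H_w=Y_0$ on $\Omega_\emptyset$ and $H_w=a_\emptyset$ elsewhere. By (9), $H_w=a_\emptyset$ on all of $\{a_\emptyset\ge2\}$. Set $F_w=\log H_w$.

**Lemma 6.** *The functions $F_w$ have the following properties.*

(a) *If $v$ is a prefix of both $w$ and $w'$, then $F_w=F_{w'}$ on $\{a_v\ge2\}$.*

(b) *If $v$ is not a prefix of $w$, then $F_w-\log U$ is constant on $\Omega_v$.*

(c) *$H_w(w)=\frac94B^{-2n}$, $H_w\ge2B^{-2n}$ everywhere, and $H_w\ge3B^{-2n}$ outside $\Omega_w$.*

(d) *$F_w$ and $\log U$ are tame, and $\nabla^2F_w+\nabla F_w\nabla F_w^T\succeq n^{-\mathcal O(1)}I$ for $\|x\|\le3\sqrt n$.*

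*Proof:* For (a), the rule (9) gives $Y_{2|v|}=a_v$, and the earlier terms of the sequence depend only on $v$.

For (b), let $j$ be the first position where $v$ and $w$ differ. On $\Omega_v$, all terms before $e_{2j-1}$ are at most $-1$, and $e_{2j-1}=U\ge2$. Thus $H_w=B^{-(2j-1)}U$ there.

For (c), we have $H_w\ge B^{-2n}a_w$ on $\Omega_\emptyset$, with equality on $\Omega_w$ by (9). Moreover, $a_w(w)=9/4$, and $H_w\ge3$ outside $\Omega_\emptyset$.

For (d), fix $x\in\Omega_\emptyset$, and let $j$ be least with $a_{w|j}(x)\ge-1$. Put $l=\max\{2j-1,0\}$. Near $x$, all terms before $e_l$ are at most $-1$, so $H_w=B^{-l}Y_l$. If $j<n$, then $e_{2j+2}>2$ near $x$. If $j=n$, the sequence ends with $e_{2n}\ge2$. In either case, $Y_l$ is formed near $x$ from at most four consecutive terms, the last of which is at least $2$. Hence

$$2B^{-3}\le Y_l\le B,\qquad\nabla^2Y_l\succeq\frac{I}{2nB^3},$$

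and the derivatives of $Y_l$ up to order three (almost everywhere for the third) are bounded by $n^{\mathcal O(1)}$. The factor $B^{-l}$ only adds a constant to $F_w$. This gives the derivative bounds near $x$, together with

$$\nabla^2F_w+\nabla F_w\nabla F_w^T=\frac{\nabla^2Y_l}{Y_l}\succeq\frac{I}{2nB^4}.$$

On $\{a_\emptyset>2\}$ we have $F_w=\log a_\emptyset$. There $a_\emptyset\ge n^{-\mathcal O(1)}(1+\|x\|^2)$, while its derivatives of orders one to three are at most $n^{\mathcal O(1)}(1+\|x\|^2)$. The same estimates hold for $U$ everywhere. This proves tameness. The remaining Hessian bound follows because $a_\emptyset\le n^{\mathcal O(1)}$ for $\|x\|\le3\sqrt n$. ∎

**4) Splitting into three parts.** Fix a $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Let $\chi_v=\chi\circ a_v$ if $|v|<n$, and let $\chi_v=1$ for leaves. Define

$$G_v=\chi_v\cdot(F_w-\log U),$$

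where $w$ is any leaf with prefix $v$. By Lemma 6(a), the choice of $w$ does not matter. Each $G_v$ is tame, because $|F_w-\log U|\le n^{\mathcal O(1)}$ on $\Omega_\emptyset$ and $\chi_v=1$ outside $\Omega_\emptyset$. For a node $v$ with parent $u$, let $\varphi_v=G_v-G_u$. Then

$$F_w=\log U+G_\emptyset+\sum_{j=1}^n\varphi_{w|j}. \tag{10}$$

Let $\Sigma_v=\Omega_v\setminus(\Omega_{v+}\cup\Omega_{v-})$, with $\Sigma_v=\Omega_v$ for leaves. These sets partition $\Omega_\emptyset$. The gradient of $\varphi_v=(\chi_v-\chi_u)(F_w-\log U)$ vanishes outside $\Sigma_u\cup\Sigma_v$, for the following reasons.

- Outside $\Omega_u$, both cutoffs equal $1$ and have zero gradient.
- On $\Omega_{v+}\cup\Omega_{v-}$, both cutoffs equal $0$.
- On the sibling's set $\Omega_{v'}$, we have $\chi_v=1$ and $\chi_u=0$, so $\varphi_v$ is constant by Lemma 6(b).

At a point of $\Sigma_u$, therefore, only $\varphi_u$, $\varphi_{u+}$ and $\varphi_{u-}$ (those that are defined) can have nonzero gradient. Outside $\Omega_\emptyset$, none can. By (10), $\nabla F_w(x)$ takes at most three values as $w$ varies. For an internal node $u$, these correspond to $w$ extending $u+$, extending $u-$, or extending neither.

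Color the non-root nodes with $1,2,3$, from the top down, so that siblings differ from each other and from their parent. Let $A_w^k$ be the sum of those $\varphi_{w|j}$ whose node has color $k$, and add $\log U+G_\emptyset$ to $A_w^1$. Then

$$F_w=A_w^1+A_w^2+A_w^3,$$

and each part is tame. At any $x$, at most one $\varphi_v$ of each color has nonzero gradient. Hence $\nabla A_w^k(x)$ takes at most two values as $w$ varies.

This splitting is used when $r=3$. When $r=1$, we instead put $A_w^1=F_w$.

**5) Placing the parts in the blocks.** For $x\in\mathbb R^d$, let $x^1,\dots,x^r\in\mathbb R^n$ be the first $n$ coordinates of the marked blocks, and let $\bar x$ be their average. Let $\mathcal D$ be the subspace on which $x^1=\dots=x^r$ and all other coordinates vanish. Let $\Pi$ be the orthogonal projection onto $\mathcal D^\perp$, and write $z=\Pi x$. Define

$$E_w(x)=\sum_{k=1}^rA_w^k(x^k),\qquad M_w=\nabla^2E_w+\nabla E_w\nabla E_w^T.$$

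Then $E_w(x-z)=F_w(\bar x)$. By tameness and Lemma 6(d), there is $P=n^{\mathcal O(1)}$, with $P\ge1$, such that for all $w$:

- $\nabla E_w$, $\nabla^2E_w$ and $M_w$ have norm at most $P$, and $M_w$ is $P$-Lipschitz;
- $\xi^TM_w(x)\xi\ge\|\xi\|^2/P$ whenever $x,\xi\in\mathcal D$ and $\|x\|^2\le6n$.

Set $\lambda=6P^3$, $\rho=1/(5\lambda P)$, $J=6n(P+1)$ and $\mu=1/(8P)$. The hard functions are

$$f_w(x)=E_w(x)+\frac\lambda2\|z\|^2+\omega\big(J(Z(x)-1)\big),\qquad Z(x)=\frac{\|x\|^2}{6n}+\frac{\|z\|^2}{\rho^2}. \tag{11}$$

Only $E_w$ depends on $w$, so property 3) of Lemma 3 follows from step 4. With $\omega'$ and $\omega''$ evaluated at $J(Z-1)$,

$$\nabla^2f_w=\nabla^2E_w+\lambda\Pi+J\omega'\nabla^2Z+J^2\omega''\nabla Z\nabla Z^T.$$

The last term vanishes unless $Z\le2$. Hence $\|\nabla^2f_w\|\le L_0$ for some $L_0=n^{\mathcal O(1)}$.

We claim that, everywhere,

$$\nabla^2f_w+3\nabla f_w\nabla f_w^T\succeq\mu I. \tag{12}$$

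Where $Z\ge1$, use (7) and $\nabla^2Z\succeq I/(3n)$ to get $\nabla^2f_w\succeq(-P+J/(6n))I=I$.

Where $Z\le1$, we have $\|x\|^2\le6n$ and $\|z\|\le\rho\le1/(2P^2)$. Comparing $x$ with $x-z$ gives $\xi^TM_w(x)\xi\ge\|\xi\|^2/(2P)$ for $\xi\in\mathcal D$. For $\xi\in\mathcal D$ and $\eta\in\mathcal D^\perp$, it follows that

$$(\xi+\eta)^T(M_w+\lambda\Pi)(\xi+\eta)\ge\frac{\|\xi\|^2}{2P}-2P\|\xi\|\|\eta\|+(\lambda-P)\|\eta\|^2\ge\frac{\|\xi\|^2+\|\eta\|^2}{4P}.$$

Since $\nabla E_w=\nabla f_w-\lambda z-J\omega'\nabla Z$, the Cauchy–Schwarz inequality gives

$$\nabla E_w\nabla E_w^T\preceq3\nabla f_w\nabla f_w^T+3\lambda^2\rho^2I+3J^2(\omega')^2\nabla Z\nabla Z^T.$$

Combining these bounds with (7),

$$\nabla^2f_w+3\nabla f_w\nabla f_w^T\succeq M_w+\lambda\Pi-3\lambda^2\rho^2I+J^2\big(\omega''-3(\omega')^2\big)\nabla Z\nabla Z^T\succeq\Big(\frac1{4P}-\frac3{25P^2}\Big)I\succeq\mu I.$$

This proves (12). It shows that $e^{3f_w}$ is strictly convex, so $f_w$ is quasi-convex and has at most one stationary point. Since $E_w$ is Lipschitz and the last term of (11) grows quadratically, $f_w$ has a minimizer $x_w^\star$.

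**6) Separating the stationary points.** For every $x$,

$$f_w(x)\ge F_w(\bar x)-P\|z\|+\frac\lambda2\|z\|^2\ge F_w(\bar x)-\frac1{12}. \tag{13}$$

The last two terms of (11) vanish at the origin. They also vanish at the point of $\mathcal D$ with $\bar x=w$, where $Z=r/6\le1/2$. Thus $f_w(0)=F_w(0)\le\log B$ and $\min f_w\le F_w(w)$. By (13) and Lemma 6(c),

$$f_w(0)-\min f_w\le\Delta_0:=(2n+1)\log B+1,$$

which completes property 1). The same facts give

$$H_w(\bar x_w^\star)\le e^{1/12}\cdot\tfrac94B^{-2n}<3B^{-2n},$$

so $\bar x_w^\star\in\Omega_w$.

Along a unit-speed ray from $x_w^\star$, let $\phi(t)$ be the derivative of $f_w$. Then $\phi(0)=0$, and (12) gives $\phi'\ge\mu-3\phi^2\ge\mu/2$ whenever $|\phi|\le\mu/3$. Therefore $\phi(t)\ge\min\{\mu t/2,\mu/3\}$.

Set $\epsilon_0=\mu/4$. Every $\epsilon_0$-stationary point $x$ of $f_w$ then satisfies $\|x-x_w^\star\|\le1/2$. By (8), $w_i\bar x_i>1/2-s>0$ for all $i$. The signs of $\bar x$ determine $w$, which proves property 2).

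Finally, $L_0$, $\Delta_0$ and $1/\epsilon_0$ are all $n^{\mathcal O(1)}$, independently of $d$ and $q$. Hence $L_0\Delta_0/\epsilon_0^2\le n^{C_0}$ for an absolute constant $C_0$. ∎
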